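\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,times}
\usepackage[margin=2cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{C}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\CPE}{\mathrm{CPE}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

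\title{High-Dimensional Sparse Prediction under Arbitrary Covariate Shift:
Statistical and Computational Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{cao2025} showed that, in a correctly specified regression model with
effective sparsity $m$, the orthogonal greedy algorithm stopped by an
information criterion has test error of order $m\log p/n$ under a moderate
covariate shift and $m^2\log p/n$ in general. This leaves open the best rate
for the test distribution actually at hand. For well-conditioned training
designs, we determine this rate, up to logarithmic factors, for every test
distribution with finite second moments. We then determine how closely it can
be approached. If a sub-Gaussian test distribution is seen only through $N$
unlabeled inputs, the unavoidable loss is a factor $m/N_m$, where
$N_m=\min\{N+1,m\}$. For polynomial-time methods the factor is
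$m/\sqrt{N_m}$, under the bipartite planted clique conjecture. In particular,
a factor $\sqrt m$ remains even when the test distribution is known. One
procedure, which requires neither $m$ nor the training distribution, attains
all these rates.
\end{abstract}

\section{Introduction}

Under covariate shift, the training and test inputs have different
distributions but share a regression function. When the model is correctly
specified and the sample is large relative to the dimension, the test inputs
can be ignored, because the unweighted maximum likelihood estimator is already
optimal (see \cite{shimodaira2000} and \cite{ge2024}). In high dimensions an
estimator must be biased, and the cost of a given bias depends on the test
distribution. For coefficients in an ellipsoid, this dependence is well
understood; see \cite{lei2021} and \cite{pathak2024noisy}. For sparse
coefficients, minimax rates are known at two extremes. Isotropic test inputs
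give the $\ell_2$ loss, studied by \cite{raskutti2011} and, for
ill-conditioned designs, by \cite{pathak2024lasso}. A test distribution
concentrated on a line gives a linear functional, studied by \cite{cai2004},
\cite{collier2017}, \cite{cai2017} and, for general loadings,
\cite{xie2025,xie2026}. \cite{juditsky2026} construct polyhedral estimates of
general linear images of sparse signals. To our knowledge, however, the
minimax rate for a general test distribution has not been determined.

Recently, \cite{cao2025} analyzed the orthogonal greedy algorithm (OGA),
stopped by the high-dimensional information criterion (HDIC) of
\cite{ing2020}, under covariate shift. Alongside their importance-weighted
theory for misspecified models, they obtained two rates for the correctly
specified model. With $n$ observations, $p$ covariates and effective sparsity
$m$, the test error is $O_p(m\log p/n)$ under a moderate shift and
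$O_p(m^2\log p/n)$ in general. These rates are optimal in the sense of
balancing upper bounds on the variance and squared bias of OGA. Since OGA+HDIC
never looks at the test inputs, three questions arise. What is the best rate
for a given test distribution? How many unlabeled test inputs are needed to
attain it? Can a fast algorithm attain it?

This paper answers the three questions, up to logarithmic factors, for
well-conditioned training designs and $m\lesssim(n/\log p)^{1/2}$, which is
the range of model sizes in \cite{cao2025}. First, the minimax rate is
$\Phi_m/n$, where $\Phi_m$ is a geometric functional of the second moment
matrix of the test input. No overlap between the training and test
distributions is needed. Second, with $N$ test inputs and
$N_m=\min\{N+1,m\}$, this rate can be attained within a factor $m/N_m$, and no
smaller factor is possible. Thus every method that ignores the test inputs can
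lose a factor $m$, while about $m$ test inputs remove the loss even if
$p\gg m$. Third, the best factor in polynomial time is $m/\sqrt{N_m}$. The
lower bound in this last statement assumes the bipartite planted clique
conjecture; all other results are unconditional. Unlike the barrier in
\cite{xie2026}, which concerns an unknown design covariance, ours holds for a
known standard normal design.

The paper proceeds as follows. Section \ref{sec:frame} gives the notation and
assumptions. Section \ref{sec:main} presents the minimax rate and a procedure
that attains it. Section \ref{sec:lower} shows that the procedure makes the
best possible use of the test inputs, both with and without a restriction to
polynomial time. The proofs are in Section \ref{sec:proofs}.

\section{Convergence rate for an arbitrary test distribution}

\subsection{Framework of Sparse Prediction: Notation and Assumptions}
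\label{sec:frame}

We observe training data
\begin{align*}
y_i=\bb^\top\bx_i^{tr}+\varepsilon_i,\qquad i=1,\dots,n,
\end{align*}
where $\bb\in\R^p$ and $p\ge2$. An intercept may be included as a constant
covariate. Write $\bm y=\bm X\bb+\bm\varepsilon$ in matrix form. Let $P^{tr}$
and $P^{te}$ be the distributions of the training and test inputs, with second
moment matrices $\bG=E[\bx^{tr}(\bx^{tr})^\top]$ and
$\bS=E[\bx^{te}(\bx^{te})^\top]$. These matrices are not centered, so they
also record a shift in the mean. The conditional prediction error of a
predictor $\hat y(\cdot)$ is
\begin{align*}
\CPE=E_n[(\hat y(\bx^{te})-\bb^\top\bx^{te})^2],
\end{align*}
where $E_n$ averages over a new test input with $\hat y$ held fixed.
Predictors may be nonlinear and randomized. If $\hat y(\bx)=\hat\bb^\top\bx$,
then $\CPE=\|\hat\bb-\bb\|_{\bS}^2$, where $\|\bv\|_{\bS}^2=\bv^\top\bS\bv$.
We write $\sharp J$ for the cardinality of $J$, $\bm e_j$ for the $j$th
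coordinate vector, $c_n=(\log p/n)^{1/2}$, and
$\|Z\|_{\psi_2}=\inf\{s>0:E\exp(Z^2/s^2)\le2\}$.

We impose the following conditions, in which $\kappa\ge2$ is a constant.

\begin{condition}\label{c1}
The pairs $(\bx_i^{tr},\varepsilon_i)$ are i.i.d., and
$\varepsilon_i\sim N(0,1)$ is independent of $\bx_i^{tr}$.
\end{condition}

\begin{condition}\label{c2}
$\lambda_{\min}(\bG)\ge\kappa^{-1}$, and
$\|\bv^\top\bx^{tr}\|_{\psi_2}\le\kappa\|\bv\|_2$ for all $\bv\in\R^p$.
\end{condition}

\begin{condition}\label{c3}
The sparsity level $m$ is an integer with $1\le m\le\min\{p,M_Kc_n^{-1}\}$,
where $M_K\in(0,1/2]$ is a sufficiently small constant depending only on
$\kappa$.
\end{condition}

\noindent
These conditions imply $\lambda_{\max}(\bG)\le\kappa^2$ and $m^2\le n$. They
place no restriction on $P^{te}$. When $\bS$ is unknown, we observe $N\ge0$
unlabeled inputs $\bx_1^{te},\dots,\bx_N^{te}$, drawn from $P^{te}$
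independently of one another and of the training data. Only in this case do we
need the next condition, which every normal distribution with mean zero
satisfies.

\begin{condition}\label{c4}
$\|\bv^\top\bx^{te}\|_{\psi_2}\le\kappa\|\bv\|_{\bS}$ for all $\bv\in\R^p$.
\end{condition}

\noindent
The case of known $\bS$ is denoted by $N=\infty$. In all cases,
$N_m=\min\{N+1,m\}$.

Our results apply to any class $\cB$ of coefficients with
$\cB_m^-\subset\cB\subset\cB_m^+$, where
\begin{align*}
\cB_m^-&=\{\bb:\|\bb\|_0\le m,\ \|\bb\|_2^2\le m/n\},\\
\cB_m^+&=\{\bb:\|\bb_{J^c}\|_1\le mc_n\text{ for some $J$ with }\sharp J\le m\}.
\end{align*}
One example is the class of all $m$-sparse vectors. Another is the weak
sparsity class used by \cite{cao2025},
\begin{align*}
\cB(\xi)=\{\bb:\|\bb_J\|_1\le C_\xi\|\bb_J\|_2^{2\xi/(1+2\xi)}
\text{ for all }J\},\qquad \xi>0,
\end{align*}
for which $m\asymp c_n^{-1/(1+\xi)}$; see Lemma \ref{lem:class}. We recall
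their result for comparison only.

\begin{theorem}[Theorem 3.2 of \cite{cao2025}]\label{thm:source}
Let $\bb\in\cB(\xi)$, and assume the moment and design conditions of that
paper, which imply $\max_j\Sigma_{jj}=O(1)$. Then OGA+HDIC satisfies
\begin{align}\label{eq:slow}
\CPE=O_p\big(c_n^{\frac{2\xi}{1+\xi}}\big)=O_p(m^2c_n^2).
\end{align}
If the training and test means and covariance matrices differ by $O(1)$ in the
Euclidean and spectral norms, respectively, then
\begin{align}\label{eq:fast}
\CPE=O_p\big(c_n^{\frac{1+2\xi}{1+\xi}}\big)=O_p(mc_n^2).
\end{align}
\end{theorem}

Our benchmark is the minimax error of an oracle that knows $\cB$, $P^{tr}$ and
$P^{te}$:
\begin{align*}
R_n(\cB,P^{tr},P^{te})=\inf\Big\{r>0:\ \sup_{\bb\in\cB}
P_{\bb}(\CPE>r)\le1/4\text{ for some }\hat y\Big\}.
\end{align*}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only
on $\kappa$ and on the tuning constant $s_a$ introduced below.

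\subsection{Main results}\label{sec:main}

For an integer $k\ge1$, define
\begin{align*}
\cV_m=\{\bv\in\R^p:\|\bv\|_\infty\le1,\ \|\bv\|_1\le m\},\qquad
\cV_{m,k}=\{\bv\in\cV_m:\|\bv\|_2^2\le k\}.
\end{align*}
Let $\rho_{m,k}(\bS)$ be the infimum of the radii $r$ such that $2^k$ balls of
radius $r$ in the seminorm $\|\cdot\|_{\bS}$ cover $\cV_{m,k}$. Let $T_m(\bS)$
be the sum of the $m$ largest diagonal entries of $\bS$, and set
\begin{align}\label{eq:phi}
\Phi_m(\bS)=T_m(\bS)+\max_{k\ge1}\rho_{m,k}^2(\bS).
\end{align}
The maximum is attained at some $k\le m$, because $\cV_{m,k}=\cV_m$ for
$k\ge m$. The following theorem identifies the minimax rate.

\begin{theorem}\label{thm:minimax}
Assume (C\ref{c1})--(C\ref{c3}) and $\cB_m^-\subset\cB\subset\cB_m^+$. Then,
for every $P^{te}$ with finite second moments,
\begin{align}\label{eq:minimax}
c\,\frac{\Phi_m(\bS)}{n}\le R_n(\cB,P^{tr},P^{te})
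\le C\,\frac{\Phi_m(\bS)}{n}\,\log p\,\log^2(2m).
\end{align}
\end{theorem}

\noindent
The two sides agree up to powers of $\log n$ whenever $p$ is at most
polynomial in $n$. Note that $\cV_m$ contains dense vectors, although $\cB$
may contain only sparse ones. The reason is that a dense vector can be rounded
at random to a sparse one without becoming much easier to detect from the
training data.

We next describe the procedure behind the upper bound, which we call the
test-balanced Dantzig selector (TBDS). It uses the test inputs to choose a
collection of linear contrasts of $\bb$, builds one set of weights for each
contrast, and looks for a sparse vector whose weighted residuals are all
small. Let $\|\bw\|_{(m)}$ be the sum of the $m$ largest absolute entries of
$\bw$, which is the support function of $\cV_m$. By the formula for the
support function of an intersection,
\begin{align}\label{eq:split}
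\|\bw\|_{m,k}:=\max_{\bv\in\cV_{m,k}}\bw^\top\bv
=\min_{\bu\in\R^p}\big\{\sqrt k\|\bu\|_2+\|\bw-\bu\|_{(m)}\big\}.
\end{align}
Put $K_n=\min\{p,\lfloor c_n^{-1}\rfloor\}$ and
$\hat\bS=N^{-1}\sum_{i=1}^N\bx_i^{te}(\bx_i^{te})^\top$, with $\hat\bS=\bm0$
if $N=0$ and $\hat\bS=\bS$ if $N=\infty$. Given a search depth
$t\in\{1,\dots,K_n\}$, TBDS has four steps.

\begin{enumerate}
\item[(S1)] Let $\cW$ consist of the vectors $\hat\bS\be/\|\be\|_{\hat\bS}$,
where $\be$ is a sum of $t$ elements of
$\{\bm0,\pm\bm e_1,\dots,\pm\bm e_p\}$, repetitions allowed, and
$\|\be\|_{\hat\bS}>0$.

\item[(S2)] For each $m'\le K_n$ and each $k\in\{1,2,4,\dots\}$ with $k\le t$,
form $\cW_{m',k}\subset\cW$ greedily. Start from any point, and add the point
farthest in $\|\cdot\|_{m',k}$ from those already chosen, until $p^{6k}$
points are chosen or $\cW$ is exhausted. Put $\cW_{m',1/2}=\{\bm0\}$. For each
$\bw\in\cW_{m',k}-\cW_{m',k/2}$, take a minimizer $\bu$ in \eqref{eq:split}
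with $m'$ in place of $m$. Let $\cU_k$ collect these minimizers over all $m'$,
and add $\bm e_1,\dots,\bm e_p$ to $\cU_1$.

\item[(S3)] For $\bu\in\cU_k$, let the weight vector $\bm a_{\bu,k}\in\R^n$
minimize
\begin{align}\label{eq:weights}
\frac{\|\bm a\|_2}{\sqrt n}
+\frac{\|n^{-1}\bm X^\top\bm a-\bu\|_\infty}{\sqrt k\,c_n}.
\end{align}

\item[(S4)] For a constant $s_a>0$, let $\hat\bb$ minimize $\|\bm b\|_1$
subject to
\begin{align}\label{eq:lp}
|n^{-1}\bm a_{\bu,k}^\top(\bm y-\bm X\bm b)|\le s_a\sqrt k\,c_n\|\bu\|_2
\quad\text{for all $k$ and all }\bu\in\cU_k.
\end{align}
Set $\hat\bb=\bm0$ if the constraints are infeasible.
\end{enumerate}

\noindent
TBDS uses neither $m$ nor $P^{tr}$. The programs \eqref{eq:split} and
\eqref{eq:weights} are convex, and solving them within a factor of two only
changes our constants. Step (S4) is a linear program. Hence, given $\hat\bS$,
the running time is polynomial in $n$ and $p^t$. We disregard numerical
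precision throughout.

\begin{theorem}\label{thm:upper}
Assume (C\ref{c1})--(C\ref{c3}), $\bb\in\cB_m^+$, and that $s_a$ exceeds a
constant depending only on $\kappa$. Then TBDS with depth $t$ satisfies the
following with probability at least $1-p^{-2}$.
\begin{itemize}
\item[(i)] If $N=\infty$, then
\begin{align}\label{eq:upper1}
\CPE\le C\Big(1+\sqrt{\frac mt}\Big)\frac{\Phi_m(\bS)}{n}\,\log p\,\log^2(2t).
\end{align}
\item[(ii)] If $0\le N<\infty$ and (C\ref{c4}) holds, then
\begin{align}\label{eq:upper2}
\CPE\le C\,\frac{m}{\sqrt{N_m\min\{t,N_m\}}}\,\frac{\Phi_m(\bS)}{n}\,\log^4p.
\end{align}
\end{itemize}
\end{theorem}

\noindent
Apart from logarithms, the choice $t=K_n$ comes within a factor $m/N_m$ of the
oracle. The choice $t=1$ runs in polynomial time and comes within a factor
$m/\sqrt{N_m}$. Neither choice depends on $m$ or $\xi$.

\begin{remark}\label{rem:examples}
Let $p\ge m^2$, and let $S_m$ be the largest Euclidean norm of $m^2$ entries
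from one column of $\bS$. For $N=\infty$ and $t=1$, TBDS also satisfies
$\CPE\le CmS_mc_n^2$; see Remark \ref{rem:column}. This helps to evaluate the
rate in examples, where we ignore logarithmic factors.
\begin{itemize}
\item[(a)] If the eigenvalues of $\bS$ are bounded away from zero and
infinity, then $\Phi_m\asymp m$, in agreement with \eqref{eq:fast}.
\item[(b)] Let the test covariates have long memory,
$\Sigma_{ij}=(1+|i-j|)^{-a}$ with $0<a<1$. Then the minimax rate is
$m^{\max\{1,\,2-2a\}}/n$. The upper bound follows from
$S_m^2\le2\sum_{i\le m^2}i^{-2a}$. For the lower bound, use $T_m=m$ and apply
\eqref{eq:radius} below to the vector with $m^2$ consecutive entries $1/m$.
Thus every exponent between \eqref{eq:slow} and \eqref{eq:fast} occurs.
Moreover, \eqref{eq:fast} remains attainable for $a\ge1/2$, although
$\lambda_{\max}(\bS)$ is of order $p^{1-a}$.
\item[(c)] Let $p=m^2$, and let $\bS$ be block diagonal with $m\times m$
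blocks of ones. Then $T_m$ and $\rho_{m,1}^2$ are at most $m$, but the rate is
$m^{3/2}/n$. Indeed, $S_m=\sqrt m$. Also, for $k=\lfloor\sqrt m\rfloor$ and
$\bm z\in[-1,1]^k$, the vector equal to $z_i/\sqrt m$ on block $i\le k$ and
zero elsewhere lies in $\cV_{m,k}$ and has seminorm $\sqrt m\|\bm z\|_2$.
Comparing volumes gives $\rho_{m,k}^2\ge cmk$. So the terms with $k>1$ cannot
be dropped from \eqref{eq:phi}.
\end{itemize}
\end{remark}

\begin{remark}
TBDS combines several existing ideas. Step (S4) extends the Dantzig selector
of \cite{candes2007} and is a polyhedral estimate in the sense of
\cite{juditsky2020}. The weights in (S3) are of the kind used by
\cite{javanmard2014} and \cite{athey2018}, and \eqref{eq:split} is the duality
used for linear functionals by \cite{donoho1994}. The greedy rule in (S2) is
due to \cite{gonzalez1985}. Enumerating $t$-sparse vectors to trade time for
accuracy appears in \cite{ding2024} for sparse principal components. What is
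new is the choice of contrasts and the proof that it is nearly optimal for
every $\bS$.
\end{remark}

\section{Optimality with limited test inputs and limited time}
\label{sec:lower}

We now show that the factors $m/N_m$ and $m/\sqrt{N_m}$ cannot be improved,
even among test distributions that cost the oracle nothing. Let $\cQ_m$ be the
class of distributions $N(\bm0,\bS)$ with
\begin{align*}
\lambda_{\min}(\bS)\ge1,\qquad\max_j\Sigma_{jj}\le2,\qquad
\Phi_m(\bS)\le C_*m\log p,
\end{align*}
where $C_*$ is a sufficiently large absolute constant. By Theorem
\ref{thm:minimax}, every member of $\cQ_m$ has oracle rate $m/n$ up to
logarithmic factors.

\begin{theorem}\label{thm:inputs}
Assume (C\ref{c1})--(C\ref{c3}), $p\ge m^2$ and $0\le N<\infty$. Consider any
predictor based on the training data and $N$ test inputs, possibly depending
on $m$ and $P^{tr}$. Then there exist $P^{te}\in\cQ_m$ and $\bb\in\cB_m^-$
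such that
\begin{align*}
P\Big(\CPE>c\,\frac{m}{N_m}\,\frac{\Phi_m(\bS)}{n}\Big)>\frac14.
\end{align*}
\end{theorem}

For polynomial-time methods, we need a hardness assumption. In the bipartite
planted clique problem, one observes a $d\times n$ matrix. Under $H_0$ its
entries are independent uniform signs. Under $H_1$, $q$ rows and $m$ columns
of such a matrix are chosen uniformly at random, and the entries in their
intersection are set to $+1$. We use the bipartite planted clique conjecture
(see Conjecture 2.3 of \cite{brennan2020}) in the following form. Algorithms
may be randomized and may draw normal variables.

\begin{condition}\label{c5}
Let $d,q,m$ depend on $n$, with $n^a\le d\le n$ for some $a>0$, $q=o(\sqrt d)$
and $m=o(\sqrt n)$. Then no test of $H_0$ against $H_1$ runs in time
polynomial in $n$ and has error probabilities summing to at most $1/2$ for all
large $n$.
\end{condition}

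\begin{theorem}\label{thm:time}
Assume (C\ref{c1}) and (C\ref{c5}), and fix $a,\epsilon>0$. Let $p=n$,
$P^{tr}=N(\bm0,\bm I)$ and $n^a\le m\le n^{1/2-a}$. Suppose that
$n^a\le N\le m$, or that $N=\infty$. Then no polynomial-time estimator
$\hat\bb$ satisfies
\begin{align}\label{eq:time}
P\Big(\|\hat\bb-\bb\|_{\bS}^2\le
n^{-\epsilon}\frac{m}{\sqrt{N_m}}\,\frac{\Phi_m(\bS)}{n}\Big)\ge\frac34
\end{align}
for all large $n$, all $P^{te}\in\cQ_m$ and all $\bb\in\cB_m^-$.
\end{theorem}

\noindent
The case $N=\infty$ also covers every polynomially large $N>m$, since normal
test inputs can be simulated from $\bS$. The case $N=n^{o(1)}$ is covered by
Theorem \ref{thm:inputs}.

To compare with Theorem \ref{thm:source}, take $\cB=\cB(\xi)$, $p=n$ and
$P^{tr}=N(\bm0,\bm I)$. Up to factors $n^{o(1)}$, the best rates that can be
guaranteed over $\cQ_m$ are
\begin{align*}
\begin{array}{ll}
c_n^{\frac{2\xi}{1+\xi}}&\text{without test inputs},\\[4pt]
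c_n^{\frac{1+4\xi}{2+2\xi}}&\text{with $m\le N\le\infty$, in polynomial time,
under (C\ref{c5})},\\[4pt]
c_n^{\frac{1+2\xi}{1+\xi}}&\text{with $m\le N\le\infty$ and no time limit}.
\end{array}
\end{align*}
Thus the rate \eqref{eq:slow} of OGA+HDIC cannot be improved from the training
data alone. Fewer than $\sqrt n$ unlabeled inputs improve it to
\eqref{eq:fast}, and polynomial-time methods reach exactly the geometric mean
of the two rates. We do not prove that \eqref{eq:upper2} is optimal at
intermediate depths $t$, and we do not treat misspecified models.

\section{Proofs of Theorems \ref{thm:minimax}, \ref{thm:upper},
\ref{thm:inputs}, and \ref{thm:time}}\label{sec:proofs}

Section \ref{sec:lemmas} collects the lemmas. The upper bounds rest on Lemma
\ref{lem:stat}, which confines the estimation error to a polytope, and Lemma
\ref{lem:geom}, which bounds the size of that polytope. The statistical lower
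bounds use the second moment method for sparse mixtures, as in
\cite{cai2004}. Theorems \ref{thm:minimax} and \ref{thm:upper} are proved in
Section \ref{sec:pf1}, and Theorems \ref{thm:inputs} and \ref{thm:time} in
Sections \ref{sec:pf2} and \ref{sec:pf3}.

\subsection{Some basic lemmas}\label{sec:lemmas}

We omit the argument $\bS$ when it is clear. Every $\bv\in\cV_m$ satisfies
\begin{align}\label{eq:basic}
\|\bv\|_2^2\le m,\qquad\sum_j|v_j|\Sigma_{jj}\le T_m,\qquad
\|\bv\|_{\bS}\le\sum_j|v_j|\Sigma_{jj}^{1/2}\le\sqrt{mT_m}.
\end{align}
For $k'\le k$ we have $\cV_{m,k}\subset(k/k')^{1/2}\cV_{m,k'}$, and hence
\begin{align}\label{eq:scale}
\|\bw\|_{m,k}\le(k/k')^{1/2}\|\bw\|_{m,k'}.
\end{align}
Two balls that cover $\cV_{m,1}$ cover each segment $[-\bv,\bv]$ in it, so
\begin{align}\label{eq:radius}
\max_{\bv\in\cV_{m,1}}\|\bv\|_{\bS}\le2\rho_{m,1}.
\end{align}

\begin{lemma}\label{lem:class}
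Let $\xi>0$, $p\to\infty$ and $c_n\to0$. There is a constant $C'$, depending
only on $\xi$ and $C_\xi$, such that $m=\lceil C'c_n^{-1/(1+\xi)}\rceil$
satisfies $mc_n\to0$ and $\cB_m^-\subset\cB(\xi)\subset\cB_m^+$ for all large
$n$.
\end{lemma}

{\sc proof}. In this proof $C$ depends on $\xi$ and $C_\xi$. Let
$\bb\in\cB(\xi)$ and $I=\{j:|\beta_j|\le s\}$. From
$\|\bb_I\|_2^2\le s\|\bb_I\|_1$ we get $\|\bb_I\|_1\le Cs^{\xi/(1+\xi)}$.
Hence at most $Cs^{-1/(1+\xi)}$ coordinates have $|\beta_j|\in(s/2,s]$.
Summing over $s=2c_n,4c_n,\dots$ shows that $J=\{j:|\beta_j|>c_n\}$ has at
most $m$ elements, while $\|\bb_{J^c}\|_1\le mc_n$. Conversely,
$\bb\in\cB_m^-$ implies, for every $J$,
\begin{align*}
\|\bb_J\|_1\le\sqrt m\|\bb_J\|_2
\le(m^{2+2\xi}/n)^{1/(2+4\xi)}\|\bb_J\|_2^{2\xi/(1+2\xi)},
\end{align*}
and $m^{2+2\xi}/n=O(1/\log p)=o(1)$. \done

\begin{lemma}[Duality of metric entropy; \cite{artstein2004}]\label{lem:ams}
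There are absolute constants $\alpha>0$ and $b\in\mathbb N$ with the following
property. Let $B$ be the Euclidean unit ball and $D\subset\R^p$ a convex body,
symmetric about the origin, with polar $D^\circ$. If $M$ translates of $B$
cover $D$, then $M^b$ translates of $\alpha D^\circ$ cover $B$.
\end{lemma}

\begin{lemma}[Matrix deviation inequality; \cite{liaw2017}]\label{lem:dev}
Assume (C\ref{c4}) and $1\le N<\infty$. Let $D\subset\R^p$ be bounded,
$s\ge0$, and $\bm g\sim N(\bm0,\bS)$. With probability at least
$1-2e^{-s^2}$,
\begin{align*}
\sup_{\bv\in D}\big|\|\bv\|_{\hat\bS}-\|\bv\|_{\bS}\big|
\le\frac{C}{\sqrt N}\Big(E\sup_{\bv\in D}|\bm g^\top\bv|
+s\sup_{\bv\in D}\|\bv\|_{\bS}\Big).
\end{align*}
\end{lemma}

\noindent
The cited inequality is stated for $\bS=\bm I$. The general case follows by
whitening the inputs within the range of $\bS$.

\begin{lemma}\label{lem:stat}
Under the assumptions of Theorem \ref{thm:upper}, with probability at least
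$1-p^{-3}$, the vector $\bd=(\hat\bb-\bb)/\{4(2s_a+1)c_n\}$ satisfies
\begin{align}\label{eq:polytope}
\bd\in\cV_m,\qquad|\bu^\top\bd|\le\sqrt k\|\bu\|_2
\quad\text{for all $k$ and all }\bu\in\cU_k.
\end{align}
\end{lemma}

{\sc proof}. Condition on the test inputs, so that the sets $\cU_k$ are fixed.
We have $\sharp\cU_k\le p\cdot p^{9k}+p\le p^{11k}$, and $k\log p\le n$
because $k\le c_n^{-1}\le c_n^{-2}$.

Fix $\bu\in\cU_k$ and put $\bm a^0=\bm X\bG^{-1}\bu$. By (C\ref{c2}), the
entries of $\bm a^0$ are i.i.d.\ with $\psi_2$-norm at most
$\kappa^2\|\bu\|_2$. Each coordinate of $n^{-1}\bm X^\top\bm a^0-\bu$ is an
average of centered i.i.d.\ variables with subexponential norm at most
$C\|\bu\|_2$. For a large constant $A$, Bernstein's inequality therefore shows
that both terms of \eqref{eq:weights} at $\bm a^0$ are at most $A\|\bu\|_2$,
except with probability $2(p+1)p^{-cAk}$. In that case both terms at
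$\bm a=\bm a_{\bu,k}$ are at most $2A\|\bu\|_2$. Since $\bm a$ does not depend
on $\bm\varepsilon$, we also have
$|\bm a^\top\bm\varepsilon|\le A(k\log p)^{1/2}\|\bm a\|_2$, except with
probability $2p^{-A^2k/2}$.

Take $A\ge1$ large enough and $C_0=2A^2$. By a union bound, with probability
at least $1-p^{-3}$, for all $k$ and $\bu\in\cU_k$,
\begin{align*}
\max\big\{\|n^{-1}\bm X^\top\bm a_{\bu,k}-\bu\|_\infty,\
|n^{-1}\bm a_{\bu,k}^\top\bm\varepsilon|\big\}\le C_0\sqrt k\,c_n\|\bu\|_2.
\end{align*}
On this event $\bb$ satisfies \eqref{eq:lp} when $s_a\ge C_0$. Hence
$\bm\Delta=\hat\bb-\bb$ obeys
\begin{align}\label{eq:contrast}
|\bu^\top\bm\Delta|\le\sqrt k\,c_n\|\bu\|_2\,(2s_a+C_0\|\bm\Delta\|_1).
\end{align}
Let $J$ be as in the definition of $\cB_m^+$. Using
$\|\hat\bb\|_1\le\|\bb\|_1$ and \eqref{eq:contrast} with $\bu=\bm e_j$, we get
\begin{align*}
\|\bm\Delta\|_1\le2\|\bm\Delta_J\|_1+2\|\bb_{J^c}\|_1
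\le2mc_n(2s_a+1+C_0\|\bm\Delta\|_1).
\end{align*}
If $4C_0M_K\le1$, this gives $\|\bm\Delta\|_1\le4(2s_a+1)mc_n$ and
$C_0\|\bm\Delta\|_1\le2s_a+1$. Substitution in \eqref{eq:contrast} yields
\eqref{eq:polytope}. \done

\begin{lemma}\label{lem:geom}
Put $\hat\Phi=\Phi_m(\hat\bS)$ and $\hat T=T_m(\hat\bS)$. Every $\bd$
satisfying \eqref{eq:polytope} obeys
\begin{align*}
\|\bd\|_{\hat\bS}^2\le C\log^2(2t)
\big\{\hat\Phi+(m\hat T\hat\Phi/t)^{1/2}\big\}.
\end{align*}
\end{lemma}

{\sc proof}. We may assume $\hat\bS\ne\bm0$. Write $\bm S=\hat\bS^{1/2}$ and
$\phi=\hat\Phi^{1/2}>0$, and note that $\cW\subset\bm SB$. By
\eqref{eq:radius},
\begin{align}\label{eq:first}
\|\bw\|_{m,1}\le2\phi\quad\text{for all }\bw\in\bm SB.
\end{align}

We first show that, for every $k\ge1$, the set $\bm SB$ is covered by $2^k$
balls of radius $C\phi$ in $\|\cdot\|_{m,k}$. For $k<b$, one ball suffices by
\eqref{eq:scale} and \eqref{eq:first}. For $k\ge b$, let
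$k'=\lfloor k/b\rfloor$ and $D=(\bm S\cV_{m,k'}+\phi B)/(3\phi)$. Since
$\rho_{m,k'}(\hat\bS)\le\phi$, the body $D$ is covered by $2^{k'}$ translates
of $B$. By Lemma \ref{lem:ams}, $B$ is covered by $2^k$ translates of
$\alpha D^\circ$. Each $\bm z\in\alpha D^\circ$ has
$\|\bm S\bm z\|_{m,k'}\le3\alpha\phi$. As $k\le2bk'$, the claim follows from
\eqref{eq:scale}.

Suppose that $\cW_{m,k}\ne\cW$, and let $r$ be the largest distance from a
point of $\cW$ to $\cW_{m,k}$. By the greedy rule, that point and the points
of $\cW_{m,k}$ are at mutual distance at least $r$. There are more than $2^k$
of them, so two lie in one ball of the cover, and $r\le2C\phi$. Consequently,
for each $\bw\in\cW$ and each level $k$ there is $\bw_k\in\cW_{m,k}$ with
$\|\bw-\bw_k\|_{m,k}\le C\phi$. At the last level, $k>t/2$ and
$\sharp\cW\le(2p+1)^t\le p^{6k}$, so we may take $\bw_k=\bw$.

Put $\bw_{1/2}=\bm0$ and $\bm d_k=\bw_k-\bw_{k/2}$. Then $\bw=\sum_k\bm d_k$,
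and $\|\bm d_k\|_{m,k}\le C\phi$ by \eqref{eq:scale} and \eqref{eq:first}. Let
$\bu\in\cU_k$ be the minimizer attached to $\bm d_k$ in (S2). By
\eqref{eq:polytope},
\begin{align}\label{eq:link}
|\bm d_k^\top\bd|\le\sqrt k\|\bu\|_2+\|\bm d_k-\bu\|_{(m)}=\|\bm d_k\|_{m,k}.
\end{align}
Summing over the levels gives $|\bw^\top\bd|\le A:=C\phi\log(2t)$. That is,
\begin{align}\label{eq:sparse}
|\be^\top\hat\bS\bd|\le A\|\be\|_{\hat\bS}
\end{align}
for every sum $\be$ of $t$ elements of $\{\bm0,\pm\bm e_1,\dots,\pm\bm e_p\}$.
The case $\|\be\|_{\hat\bS}=0$ is trivial.

Finally, we use Maurey's sampling argument (see \cite{pisier1981}). Let $\be$
be the sum of $t$ independent vectors, each equal to
$\mathrm{sign}(\delta_j)\bm e_j$ with probability $|\delta_j|/m$,
$1\le j\le p$, and to $\bm0$ otherwise. Then $E\be=(t/m)\bd$ and, by
\eqref{eq:basic},
\begin{align*}
E\|\be\|_{\hat\bS}^2\le(t/m)^2\|\bd\|_{\hat\bS}^2+(t/m)\hat T.
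\end{align*}
Taking expectations in \eqref{eq:sparse} gives
$\|\bd\|_{\hat\bS}^2\le A\|\bd\|_{\hat\bS}+A(m\hat T/t)^{1/2}$. Hence
$\|\bd\|_{\hat\bS}^2\le A^2+2A(m\hat T/t)^{1/2}$. \done

\begin{remark}\label{rem:column}
Let $N=\infty$, $t=1$ and $p\ge m^2$, and let $\bm\sigma_j$ be the $j$th
column of $\bS$. Then \eqref{eq:link} gives
$|\bm\sigma_j^\top\bd|\le\|\bm\sigma_j\|_{m,1}$. If $\bu$ retains the $m^2$
largest absolute entries of $\bm\sigma_j$, then
$\|\bm\sigma_j-\bu\|_\infty\le\|\bu\|_2/m$, so
$\|\bm\sigma_j\|_{m,1}\le2S_m$ by \eqref{eq:split}. Therefore
$\|\bd\|_{\bS}^2=\sum_j\delta_j\bm\sigma_j^\top\bd\le2mS_m$, as claimed in
Remark \ref{rem:examples}.
\end{remark}

\begin{lemma}\label{lem:mix}
Assume (C\ref{c1})--(C\ref{c3}) and $0<\tau\le1/\kappa$. Let $\ell_{\be}$ be
the likelihood ratio of the training data at $\bb=\tau\be/\sqrt n$ with
respect to $\bb=\bm0$, and let $E_0$ be the expectation at $\bb=\bm0$. Let
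$\pi$ be a finite measure on $\{\be\in\{0,\pm1\}^p:\|\be\|_0\le m\}$. Then,
for every $s\ge0$,
\begin{align*}
\iint E_0[\ell_{\be}\ell_{\be'}]\,e^{s\be^\top\be'}\,d\pi(\be)d\pi(\be')
\le e^{\kappa^4\tau^4}\iint e^{(s+\kappa^2\tau^2)\be^\top\be'}
\,d\pi(\be)d\pi(\be').
\end{align*}
\end{lemma}

{\sc proof}. Integrating out the noise gives
$E_0[\ell_{\be}\ell_{\be'}]=(Ee^Z)^n$, where
$Z=\tau^2(\be^\top\bx^{tr})(\be'^\top\bx^{tr})/n$. Put
$h=\kappa^2\tau^2m/n\le1$. By (C\ref{c2}) and the Cauchy--Schwarz inequality,
$Ee^{|Z|/h}\le2$, and so $\sum_{r\ge2}E|Z|^r/r!\le h^2$. Since $m^2\le n$,
\begin{align*}
(Ee^Z)^n\le\exp(nEZ+nh^2)\le\exp(\tau^2\be^\top\bG\be'+\kappa^4\tau^4).
\end{align*}
Let $\bm A=s\bm I+\tau^2\bG$, whose spectral norm is at most
$\lambda=s+\kappa^2\tau^2$, and let $\bm M_r=\int\be^{\otimes r}d\pi$. For
every $r\ge0$,
\begin{align*}
\iint(\be^\top\bm A\be')^r\,d\pi d\pi
=\langle\bm M_r,\bm A^{\otimes r}\bm M_r\rangle
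\le\lambda^r\|\bm M_r\|_2^2=\iint(\lambda\be^\top\be')^r\,d\pi d\pi.
\end{align*}
Divide by $r!$ and sum over $r$. \done

\begin{lemma}\label{lem:rankone}
If $\|\bv\|_{\bS}\le A+|\bu^\top\bv|$ for all $\bv\in\cV_m$, then
$\rho_{m,k}\le2A+\|\bu\|_2$ for all $k\ge1$. In particular, if
$\be\in\{0,1\}^p$ has $m$ ones and $0\le\theta\le1$, then
$\Phi_m(\bm I+\theta\be\be^\top)\le11m$.
\end{lemma}

{\sc proof}. On $\cV_{m,k}$ we have $|\bu^\top\bv|\le\sqrt k\|\bu\|_2$. Divide
this range into $2^k$ intervals of length
$2^{1-k}\sqrt k\|\bu\|_2\le\|\bu\|_2$. If $\bu^\top\bv$ and $\bu^\top\bv'$ lie
in the same interval, the assumption applied to $(\bv-\bv')/2\in\cV_m$ gives
$\|\bv-\bv'\|_{\bS}\le2A+\|\bu\|_2$. For the second assertion, take
$A=\sqrt m$ and $\bu=\be$, and note that $T_m\le2m$. \done

\subsection{Proof of Theorems \ref{thm:minimax} and \ref{thm:upper}}
\label{sec:pf1}

{\sc proof of Theorem \ref{thm:upper}}. On the event of Lemma \ref{lem:stat},
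$\CPE\le Cc_n^2\|\bd\|_{\bS}^2$. Part (i) follows from Lemma \ref{lem:geom}
and $T_m\le\Phi_m$. For $N=0$, part (ii) follows from \eqref{eq:basic}.

Let $1\le N<\infty$. For $\bm g\sim N(\bm0,\bS)$, \eqref{eq:basic} gives
\begin{align*}
E\sup_{\bv\in\cV_m}|\bm g^\top\bv|
\le\sqrt{mT_m}\;E\max_{j:\Sigma_{jj}>0}\frac{|g_j|}{\Sigma_{jj}^{1/2}}
\le C\sqrt{mT_m\log p}.
\end{align*}
Apply Lemma \ref{lem:dev} with $s=C\sqrt{\log p}$ to $\cV_m$ and to each
$\{\bm e_j\}$. With probability at least $1-p^{-3}$,
\begin{align}\label{eq:zeta}
\sup_{\bv\in\cV_m}\big|\|\bv\|_{\hat\bS}-\|\bv\|_{\bS}\big|
\le\zeta:=C\sqrt{\frac{mT_m\log p}{N}},\qquad\hat T\le CT_m\log p.
\end{align}
For $\bv,\bv'\in\cV_m$, it follows that
$\|\bv-\bv'\|_{\hat\bS}\le\|\bv-\bv'\|_{\bS}+2\zeta$. Hence
$\rho_{m,k}(\hat\bS)\le2\rho_{m,k}(\bS)+2\zeta$. Since $1+m/N\le3m/N_m$, we
obtain $\hat\Phi+\zeta^2\le C(m/N_m)\Phi_m\log p$. By \eqref{eq:zeta}, Lemma
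\ref{lem:geom} and $t\le p$,
\begin{align*}
\|\bd\|_{\bS}^2\le2\|\bd\|_{\hat\bS}^2+2\zeta^2
\le C\Big(\frac m{N_m}+\frac m{\sqrt{N_mt}}\Big)\Phi_m\log^3p.
\end{align*}
The total failure probability is at most $2p^{-3}\le p^{-2}$, which proves
\eqref{eq:upper2}. \done

{\sc proof of Theorem \ref{thm:minimax}}. The upper bound is \eqref{eq:upper1}
with $t=m$. For the lower bound, we may assume $\bS\ne\bm0$. Suppose that a
predictor satisfies $P_{\bb}(\CPE\le r)\ge3/4$ for all $\bb\in\cB_m^-$. It
suffices to show that
\begin{align}
&{\rm I}.\quad T_m\le Cnr,\label{eq:I}\\
&{\rm II}.\quad\rho_{m,k}^2\le C(nr+T_m)\quad\text{for every }k\ge1.
\label{eq:II}
\end{align}
Below, $\tau\le\min\{0.1,1/\kappa\}$ is a sufficiently small constant
depending on $\kappa$.

\medskip
{\sc step I: proof of \eqref{eq:I}}.
Let $J$ index the $m$ largest diagonal entries of $\bS$. Draw
$\bb_J\sim N(\bm0,\tau^2\bm I/n)$ and set $\bb_{J^c}=\bm0$. By Markov's
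inequality, $\bb\in\cB_m^-$ with probability at least $0.99$. Thus $\CPE\le r$
with probability at least $0.74$.

Given the data, let $\bb'$ be an independent draw from the posterior. By
Jensen's inequality, $\hat y$ is within $\sqrt r$ of both $\bb^\top\bx$ and
$\bb'^\top\bx$ in $L_2(P^{te})$ with probability at least $0.74^2$. Hence
\begin{align}\label{eq:replica}
P(\|\bb-\bb'\|_{\bS}^2\le4r)\ge0.54.
\end{align}
The posterior covariance of $\bb_J$ is
$\bm V=(\bm X_J^\top\bm X_J+n\tau^{-2}\bm I)^{-1}$, where $\bm X_J$ consists
of the columns in $J$. By (C\ref{c2}), Lemma \ref{lem:dev} applies to the
training inputs. Taking $D$ to be the unit ball of $\R^J$ and using $m\le n$,
we get $\|\bm X_J\|_2^2\le n\tau^{-2}$ with probability at least $0.99$. On
that event, the eigenvalues $\lambda_i$ of $\bm V^{1/2}\bS_{J,J}\bm V^{1/2}$
satisfy $\sum_i\lambda_i\ge\tau^2T_m/(2n)$. Given the data,
$\|\bb-\bb'\|_{\bS}^2$ is distributed as $W=2\sum_i\lambda_ig_i^2$ with
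independent standard normal $g_i$. Moreover,
\begin{align*}
P(W\le4r)\le e\,Ee^{-W/(4r)}=e\prod_i(1+\lambda_i/r)^{-1/2}
\le e\Big(\frac{2nr}{\tau^2T_m}\Big)^{1/2}.
\end{align*}
By \eqref{eq:replica}, the right-hand side is at least $0.53$. This proves
\eqref{eq:I}.

\medskip
{\sc step II: proof of \eqref{eq:II}}.
We may assume $\rho=\rho_{m,k}>0$. Since $2^k$ balls of radius $\rho/2$ cannot
cover $\cV_{m,k}$, there is a set $F\subset\cV_{m,k}$ of $2^k+1$ points at
mutual $\|\cdot\|_{\bS}$-distance greater than $\rho/2$.

For $\bv\in F$, let $\be$ have independent coordinates, with
$\eta_j=\mathrm{sign}(v_j)$ with probability $|v_j|/20$ and $\eta_j=0$
otherwise. By \eqref{eq:basic},
\begin{align*}
E\be=\bv/20,\qquad E\|\be\|_0\le m/20,\qquad
E\|\be-\bv/20\|_{\bS}^2\le T_m/20.
\end{align*}
Let $\pi_{\bv}$ be the law of $\be$ restricted, without renormalization, to
the set where $\|\be\|_0\le m$ and $\|\be-\bv/20\|_{\bS}^2\le T_m$. Its mass
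is at least $0.9$, and $\tau\be/\sqrt n\in\cB_m^-$ on its support. Put
$L_{\bv}=\int\ell_{\be}\,d\pi_{\bv}$. Apply Lemma \ref{lem:mix} with $s=0$ and
then remove the restriction. For small $\tau$, using $\|\bv\|_2^2\le k$,
\begin{align*}
E_0L_{\bv}^2\le e^{\kappa^4\tau^4}\prod_j
\big\{1+(v_j/20)^2(e^{\kappa^2\tau^2}-1)\big\}\le1.2^k.
\end{align*}

Let $A_{\bv}$ be the event that $\hat y$ is within
$r_*=\sqrt r+\tau(T_m/n)^{1/2}$ of $\tau\bv^\top\bx/(20\sqrt n)$ in
$L_2(P^{te})$. The triangle inequality gives
$E_0[L_{\bv}I_{A_{\bv}}]\ge0.9\times0.75=0.675$. By the Cauchy--Schwarz
inequality,
\begin{align*}
P_0(A_{\bv})\ge\frac{0.675^2}{1.2^k}>\frac1{2^k+1},
\end{align*}
because $1.2^k/(2^k+1)\le0.4$ for all $k\ge1$. Hence two of the events
$A_{\bv}$, $\bv\in F$, intersect. This forces $\tau\rho/(40\sqrt n)\le2r_*$,
which is \eqref{eq:II}. \done

\subsection{Proof of Theorem \ref{thm:inputs}}\label{sec:pf2}

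Fix $m$ disjoint blocks of $m$ coordinates. Let $\pi$ be the law of the
indicator vector $\be$ obtained by choosing one coordinate from each block,
uniformly and independently. For a small constant $\tau$, put
\begin{align*}
\theta=\frac{\tau^2}{N+1},\qquad\bS_{\be}=\bm I+\theta\be\be^\top.
\end{align*}
By Lemma \ref{lem:rankone}, $N(\bm0,\bm I)$ and all $N(\bm0,\bS_{\be})$ have
$\Phi_m\le11m$ and belong to $\cQ_m$. Suppose that a predictor satisfies
$P(\CPE\le r)\ge3/4$ for all these test distributions and all
$\bb\in\cB_m^-$. It suffices to show that $nr\ge cm^2/N_m$. For
$P^{te}=N(\bm0,\bm I)$ the test inputs act as a randomization, so
\eqref{eq:I} gives
\begin{align}\label{eq:iso}
m\le Cnr.
\end{align}

Now draw $\be\sim\pi$ and set $\bb=\tau\be/\sqrt n$. Generate
$\bx_i^{te}=\bm z_i+\sqrt\theta g_i\be$ for $i=0,\dots,N$, where the $\bm z_i$
and $g_i$ are independent and standard normal. Here $\bx_0^{te}$ is the new
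input, and
$\bb^\top\bx_0^{te}=\tau n^{-1/2}(\be^\top\bm z_0+\sqrt\theta mg_0)$. Define
\begin{align*}
\hat g=\frac{\sqrt n\,\hat y(\bx_0^{te})}{\tau\sqrt\theta\,m},\qquad
h=\frac{10(\sqrt{nr}/\tau+\sqrt m)}{\sqrt\theta\,m}.
\end{align*}
Let $\bm g=(g_0,\dots,g_N)^\top$, $A_1=\{|\hat g-g_0|\le h\}$ and
$A_2=\{\|\bm g\|_2^2\le100(N+1)\}$. Apply Markov's inequality to the squared
prediction error on $\{\CPE\le r\}$, to $(\be^\top\bm z_0)^2$, and to
$\|\bm g\|_2^2$. This gives $P(A_1\cap A_2)\ge0.75-0.03=0.72$.

Let $P_0$ be the law under which $\bb=\bm0$ and
$\bm g,\bx_0^{te},\dots,\bx_N^{te}$ are independent and standard normal. Under
$P_0$, $\hat g$ is independent of $g_0$, so $P_0(A_1)\le h$. The likelihood
ratio of the training data, the $N+1$ test inputs and $\bm g$ with respect to
$P_0$ is
\begin{align*}
L=\int\ell_{\be}\prod_{i=0}^N
\exp\big(\sqrt\theta g_i\be^\top\bx_i^{te}-\theta g_i^2m/2\big)\,d\pi(\be).
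\end{align*}
For independent $\be,\be'\sim\pi$, the overlap $\be^\top\be'$ is binomial with
parameters $m$ and $1/m$. On $A_2$, Lemma \ref{lem:mix} with
$s=\theta\|\bm g\|_2^2\le100\tau^2$ therefore yields
\begin{align*}
E_0[L^2\mid\bm g]\le
\exp\big\{\kappa^4\tau^4+e^{(100+\kappa^2)\tau^2}-1\big\}\le2
\end{align*}
for small $\tau$. By the Cauchy--Schwarz inequality, $0.72^2\le2h$, so
$h\ge1/4$. This means $m^2/(N+1)\le C(nr+m)$. Together with \eqref{eq:iso}, it
gives $nr\ge c\max\{m,\,m^2/(N+1)\}=cm^2/N_m$. \done

\subsection{Proof of Theorem \ref{thm:time}}\label{sec:pf3}

Suppose that a polynomial-time estimator satisfies \eqref{eq:time}. We
construct a test that contradicts (C\ref{c5}). Reductions from planted clique
to sparse estimation go back to \cite{berthet2013}, and the transformations in
Step I are adapted from \cite{ma2015}, \cite{gao2017} and \cite{brennan2018}.
The new point is that one planted row produces the whole training sample,
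while other rows produce a test distribution that is easy for the oracle.

Put $\nu=\min\{N,m\}$, so that $n^a\le\nu\le N_m$, and set
\begin{align*}
d=3\nu,\qquad q=\Big\lceil\frac{\sqrt\nu}{\log n}\Big\rceil,\qquad
\mu=\frac1{\log n},\qquad\lambda=\frac{\mu}{3\sqrt n}.
\end{align*}
The parameters $d,q,m$ are as in (C\ref{c5}). Split the observed matrix into
three $\nu\times n$ blocks $\bm G_1,\bm G_2,\bm G_3$. Under $H_1$, let $\be$
be the indicator of the planted columns and $I_l$ the set of planted rows of
$\bm G_l$. Since $q\to\infty$, with probability $1-o(1)$ we have
$q/4\le\sharp I_l\le q$ for $l=1,2,3$. Whenever we argue under $H_1$, we
condition on such sets and on $\be$. All remaining entries are then
independent uniform signs.

\medskip
{\sc step I: two transformations}.
Let $f_s$ be the density of $N(s,1)$. To \emph{normalize} a sign, replace $+1$
by a draw from $f_\mu$, and $-1$ by a draw from the density proportional to
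$(2f_0-f_\mu)_+$. The latter is obtained by rejection sampling from $f_0$ with
acceptance rate at least $1/2$; stopping after $n$ attempts adds an error of
at most $2^{-n}$. A uniform sign is mapped to a law whose total variation
distance from $N(0,1)$ is at most
\begin{align*}
\int(f_\mu-2f_0)_+\le P\big(N(\mu,1)>\mu^{-1}\log2\big)\le e^{-c\log^2n}
\end{align*}
for large $n$. There are at most $n^2$ entries. Hence, up to a total variation
error $o(1)$, normalization turns planted entries into $N(\mu,1)$ variables
and all other entries into $N(0,1)$ variables, independently.

To \emph{mix} a matrix $\bm Z$ with $s$ rows, draw an $s\times s$ standard
normal matrix $\bm H$. Add to the columns of $\bm H\bm Z/(3\sqrt s)$
independent $N(\bm0,\bm I-\bm H\bm H^\top/(9s))$ vectors. This is possible
when $\|\bm H\|_2\le3\sqrt s$, which fails with probability at most
$e^{-s/2}$; on failure, return zero. Suppose that $\bm Z$ is a fixed matrix
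$\bm M$ plus standard normal noise. Up to total variation error $e^{-s/2}$,
the result is then $\bm H\bm M/(3\sqrt s)$ plus standard normal noise
independent of $\bm H$.

\medskip
{\sc step II: the test}.
First prepare the information on the test distribution. If $N<\infty$,
normalize and mix $\bm G_2$, and use the $\nu=N$ resulting rows as test
inputs. If $N=\infty$, supply the matrix $\bS=\bm I+\bm G_3^\top\bm G_3/m$.

Then do the following for each row of $\bm G_1$. Regard the row as an
$n\times1$ matrix, and normalize and mix it. Let $\bm y$ be the result and
$\bm X$ the mixing matrix. Run the estimator, within its time bound, to get
$\hat\bb$, and put
\begin{align*}
\hat I=\{i:(\bm G_3\hat\bb)_i\ge\lambda m/2\}.
\end{align*}
Reject $H_0$ if, for some row of $\bm G_1$, we have $\sharp\hat I\ge q/8$ and
at least $m$ columns of $\bm G_3$ have sum at least $\sharp\hat I/2$ over the
rows in $\hat I$. This test runs in polynomial time.

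Under $H_0$, Hoeffding's inequality and a union bound over all sets of rows
and columns bound the rejection probability by
\begin{align*}
\sum_{r\ge q/8}\nu^rn^me^{-rm/8}=o(1),
\end{align*}
since $q/\log n\to\infty$ and $m/\log n\to\infty$.

\medskip
{\sc step III: the regression problem under $H_1$}.
Consider the run that uses the first planted row of $\bm G_1$. By Step I, at a
cost of $o(1)$ in probability, we may treat $(\bm X,\bm y)$ as a training
sample with $P^{tr}=N(\bm0,\bm I)$ and $\bb=\lambda\be\in\cB_m^-$, independent
of $\bm G_2$ and $\bm G_3$.

If $N<\infty$, the normalized $\bm G_2$ has mean $\mu\bm1_{I_2}\be^\top$. By
Step I, we may treat the test inputs as i.i.d.\ draws from $N(\bm0,\bS)$,
where
\begin{align*}
\bS=\bm I+\theta\be\be^\top,\qquad\theta=\frac{\mu^2\,\sharp I_2}{9\nu}\le1.
\end{align*}
This distribution belongs to $\cQ_m$ by Lemma \ref{lem:rankone}.

If $N=\infty$, then $\nu=m$, $\lambda_{\min}(\bS)\ge1$ and $\Sigma_{jj}=2$.
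Write $\bm G_3=\bm1_{I_3}\be^\top+\bm G_0$, where the entries of $\bm G_0$ are
independent and each is zero or a uniform sign. The extreme points of $\cV_m$
are the vectors in $\{0,\pm1\}^n$ with $m$ nonzero entries, and there are at
most $(2n)^m$ of them. For such a $\bv$ and a unit vector $\bm z\in\R^m$,
Hoeffding's inequality gives $P(\bm z^\top\bm G_0\bv>s)\le e^{-s^2/(2m)}$.
Take a union bound over these $\bv$ and over a $1/2$-net of the sphere with at
most $5^m$ points. With probability $1-o(1)$,
$\max_{\bv\in\cV_m}\|\bm G_0\bv\|_2\le Cm\sqrt{\log n}$ for an absolute
constant $C$. On this event, for all $\bv\in\cV_m$,
\begin{align*}
\|\bv\|_{\bS}\le\|\bv\|_2+\frac{\|\bm G_0\bv\|_2}{\sqrt m}
+\Big(\frac{\sharp I_3}m\Big)^{1/2}|\be^\top\bv|
\le C\sqrt{m\log n}+|\be^\top\bv|.
\end{align*}
Lemma \ref{lem:rankone} gives $\Phi_m(\bS)\le C_*m\log n$, so
$N(\bm0,\bS)\in\cQ_m$.

In both cases \eqref{eq:time} applies, conditionally on $\bm G_3$. Therefore,
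with probability at least $3/4-o(1)$, the vector $\bd=\hat\bb/\lambda-\be$
satisfies
\begin{align}\label{eq:small}
\|\bd\|_{\bS}^2\le Cn^{-\epsilon}m^2\nu^{-1/2}\log^3n.
\end{align}

\medskip
{\sc step IV: the power of the test}.
If $N=\infty$, then $\|\bm G_3\bd\|_2^2\le\nu\|\bd\|_{\bS}^2$ by the
definition of $\bS$. If $N<\infty$, then $\bm G_3$ is independent of $\bd$.
Since $q\le4\sharp I_2=36\nu\theta\log^2n$,
\begin{align*}
E[\|\bm G_3\bd\|_2^2\mid\bd]\le\nu\|\bd\|_2^2+q(\be^\top\bd)^2
\le36\nu\|\bd\|_{\bS}^2\log^2n.
\end{align*}
In either case, $\|\bm G_3\bd\|_2^2\le\nu\|\bd\|_{\bS}^2\log^3n$ with
probability $1-o(1)$. Combining this with \eqref{eq:small} and
$\sqrt\nu\le q\log n$, we have, with probability at least $3/4-o(1)$,
\begin{align}\label{eq:rows}
\|\bm G_3\bd\|_2^2\le Cn^{-\epsilon}qm^2\log^7n=o(qm^2).
\end{align}

For $i\in I_3$ we have $(\bm G_3\be)_i=m$. With probability at least
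$1-\nu e^{-m/32}$, we have $(\bm G_3\be)_i\le m/4$ for all $i\notin I_3$. Then
every $i$ in the symmetric difference of $\hat I$ and $I_3$ satisfies
$|(\bm G_3\bd)_i|\ge m/4$. By \eqref{eq:rows}, this symmetric difference has
$o(q)$ elements. For large $n$, it follows that $\sharp\hat I\ge q/8$. It also
follows that each of the $m$ planted columns has sum at least
$\sharp\hat I-2\sharp(\hat I\setminus I_3)\ge\sharp\hat I/2$ over $\hat I$.
Hence the test rejects $H_0$.

The two error probabilities thus sum to at most $1/4+o(1)$, contradicting
(C\ref{c5}). \done

\end{document}
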